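# Simulating a Diffusion with a Change Point: A Threshold at Volatility Growth 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas-Turki, Karatzas and Li argue that a diffusion with a change point is easier to simulate after a change of measure than through its posterior equations. We determine how far this claim holds, for time-independent coefficients satisfying their Lipschitz assumption and without interventions that move the state. From $n$ increments of the reference Brownian motion, the state and its posterior at time $T$ can be computed with mean error $O(n^{-1/2})$. From the innovation, the same rate holds in dimension one, and whenever the volatility grows at most like $|x|^\nu$ with $\nu<3/4$. The exponent $3/4$ is sharp in every dimension $d\ge2$. For each $\nu\in(3/4,1]$ we construct a smooth model in which no adaptive method, using iterated integrals of the innovation up to a fixed order, has a polynomial rate. The worst-case error is $\exp\{-\Theta((\log n)^{3(1-\nu)/\nu})\}$ for $3/4<\nu<1$, and $\exp\{-(\frac9{8T}+o(1))(\log\log n)^2\}$ for $1$-Lipschitz volatilities. The Euler scheme nevertheless computes multiple stopping values with Lipschitz rewards at rate $n^{-1/2}$.

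## 1 Introduction

An analyst wishes to test a trading rule on simulated prices whose drift moves, at a hidden time, to a hidden level. The rule consults the posterior probabilities of the levels, so these must be simulated along with the prices. She can drive the simulation by the innovation Brownian motion. She can also remove the drift by a change of measure and drive it by the reference Brownian motion. Does the choice affect the number of time steps she needs, and by how much?

The question comes from [1] Abbas-Turki, Karatzas and Li (2014), who solve an impulse control problem by the second method. In their Section 5.2 they argue that error control for the posterior equations is not standard even in dimension one, and that the contrast grows in higher dimensions. They prove no error bound for either method.

We give the bounds for time-independent coefficients under their assumption, with no interventions on the state. The change of measure always gives mean pathwise error $O(n^{-1/2})$. For methods driven by the innovation, the answer depends on the dimension $d$ and on the growth exponent $\nu$ of the volatility.

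| Class of models | Worst-case mean error from the innovation |
|---|---|
| $d=1$, or $\nu<3/4$ | $O(n^{-1/2})$ |
| $d\ge2$, $\nu=3/4$ | polynomial, with an exponent that can be arbitrarily small |
| $d\ge2$, $3/4<\nu<1$ | $\exp\{-\Theta((\log n)^{3(1-\nu)/\nu})\}$ |
| $d\ge2$, $1$-Lipschitz volatility | $\exp\{-(\frac9{8T}+o(1))(\log\log n)^2\}$ |

The Euler scheme attains the upper bounds. The lower bounds in the last three rows hold for all adaptive methods that use iterated integrals up to a fixed order. The advantage is only pathwise: multiple stopping values with Lipschitz rewards converge at rate $n^{-1/2}$ in every row.

Whether the innovation determines the observations is a classical question; see [2] Krylov (1979) and [3] Heunis and Lucic (2008). Here it does, and we study the cost of the recovery. Rates for approximating a filter from the observations go back to [4] Picard (1984).

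Slower than polynomial convergence was found by [5] Hairer, Hutzenthaler and Jentzen (2015) for the Euler scheme, by [6] Jentzen, Müller-Gronbach and Yaroslavtseva (2016) for all non-adaptive methods, and by [7] Yaroslavtseva (2017) for adaptive ones. Low-dimensional examples appear in [8] Gerencsér, Jentzen and Salimova (2017) and in [9]. The closest work is [10] Müller-Gronbach and Yaroslavtseva (2017), where the derivatives of the coefficients grow at most linearly, as ours do. Their solution lacks high moments, and an adaptive method restores a polynomial rate. Our examples have all moments, resist adaptivity and iterated integrals, and are the filtering equations of globally Lipschitz models. For upper bounds, [11] Hutzenthaler and Jentzen (2020) combine Gronwall estimates with exponential moments. In the Euclidean norm, such an argument covers $\nu<2/3$ here. Reaching $3/4$ uses the structure of the filter.

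Several tools are borrowed. The exponent $2/3$ in our separation rate is the one found for nilpotent linear systems by [12] Pinsky and Wihstutz (1988). The reduction to integrated Brownian motion is used in [13] Gomez, Lee, Mueller, Neuman and Salins (2017). We average by the perturbed test function method of [14] Kushner (1984). Resampling the noise between observation times is a standard route to lower bounds; see [10] and [15] Ellinger (2025).

Section 2 defines the model and the admissible methods. Section 3 proves the upper bounds. Section 4 constructs the examples and proves the lower bounds. Section 5 compares the two methods.

## 2 Problem formulation

Section 2.1 writes the filter in terms of each Brownian motion, and Section 2.2 defines the errors. The positive constants $C,c$ may change from line to line and never depend on $n$. Matrices carry the Hilbert–Schmidt norm.

### 2.1 The diffusion and its posterior probabilities

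Let $W$ be a $d$-dimensional Brownian motion, $\rho$ an exponential time of rate $\lambda>0$, and $U$ a level with $\mathbb P(U=\mu_j)=p_j$ for $j=1,\dots,m$. These are independent. Put $\theta(t)=\mu_0$ for $t<\rho$ and $\theta(t)=U$ afterwards. We observe
$$dX=b(X;\theta(t))\,dt+\sigma(X)\,dW,\qquad X(0)=x_0,\quad 0\le t\le T,$$
and denote its augmented filtration by $\mathbf F$. Write $b_j=b(\cdot\,;\mu_j)$.

**Assumption 2.1.**
(i) The matrix $\sigma(x)$ is invertible. The functions $\sigma$, $b_j$ and $f_j:=\sigma^{-1}b_j$ are globally Lipschitz, and the $f_j$ are bounded.
(ii) $|\sigma(x)|\le C(1+|x|)^\nu$, where $0\le\nu\le1$.

Part (i) is Assumption 5.1 of [1] for time-independent coefficients. It implies (ii) with $\nu=1$. Let $C_\sigma>0$ be a Lipschitz constant of $\sigma$.

Let $\Pi_j(t)=\mathbb P(\theta(t)=\mu_j\mid\mathbf F(t))$. For $\pi\in\mathbb R^{m+1}$, let $\hat\pi$ be its Euclidean projection on the probability simplex, and set
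$$F(x,\pi)=\sum_j\hat\pi_jf_j(x),\qquad G_j(x,\pi)=\hat\pi_j\big(f_j(x)-F(x,\pi)\big)^{\!\top}.$$
The vector $F$ and the matrix $G$ with rows $G_j$ are bounded and globally Lipschitz. Put $(Q\pi)_0=-\lambda\pi_0$ and $(Q\pi)_j=\lambda p_j\pi_0$ for $j\ge1$. The filtering equations (Chapter 9 of [16] Liptser and Shiryaev (2001)) are
$$dX=\sigma(X)\big(F(X,\Pi)\,dt+dB\big),\qquad d\Pi=Q\Pi\,dt+G(X,\Pi)\,dB, \tag{2.1}$$
where the innovation $B$ is an $\mathbf F$-Brownian motion. This is the posterior system of [1], with the misprinted drift $\lambda p_j\Pi_j$ corrected. Since $\sigma F=\sum_j\hat\pi_jb_j$,
$$|\sigma(x)F(x,\pi)-\sigma(x')F(x',\pi')|\le C|x-x'|+C|\sigma(x)|\,|\pi-\pi'|. \tag{2.2}$$
The coefficients of (2.1) are thus locally Lipschitz with linear growth. It has a unique strong solution, with moments of all orders.

The reference Brownian motion is $W^0=B+\int_0^\cdot F(X,\Pi)\,dt$. In terms of it,
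$$dX=\sigma(X)\,dW^0,\qquad d\Pi=(Q\Pi-GF)\,dt+G\,dW^0. \tag{2.3}$$
By Girsanov's theorem, $W^0$ is a Brownian motion under the measure $\mathbb P^0$ on $\mathbf F(T)$ defined by
$$\frac{d\mathbb P}{d\mathbb P^0}=Z:=\exp\Big\{\int_0^TF\cdot dW^0-\frac12\int_0^T|F|^2dt\Big\}.$$

### 2.2 Approximation from the innovation

Let $(X^n,\Pi^n)$ be the continuous Euler scheme for (2.1) with step $T/n$. Write
$$\Delta_n=|X(T)-X^n(T)|+|\Pi(T)-\Pi^n(T)|,\qquad \varepsilon_n=\mathbb E\Delta_n.$$

Put $B_0(t)=t$. For a word $w=w_1\cdots w_l$ in the letters $0,\dots,d$, let $I_w$ be the iterated Itô integral of $dB_{w_1}(t_1)\cdots dB_{w_l}(t_l)$ over $t_1<\dots<t_l$ in a given interval. The *weight* of $w$ counts the letter $0$ twice and every other letter once.

A *method of order $k$* queries subintervals of $[0,T]$ one after another. For each, it receives all $I_w$ of weight at most $k$. Its queries, its decision to stop and its output $(\hat X,\hat\Pi)$ are measurable functions of the earlier answers and of an independent random seed. It knows the model and has unlimited computing power. Define
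$$e_{n,k}=\inf\mathbb E\big[|X(T)-\hat X|+|\Pi(T)-\hat\Pi|\big],$$
where the infimum is over methods of order $k$ that make at most $n$ queries on average. This covers Itô–Taylor schemes of every fixed order with adaptive steps. Clearly $e_{n,k}\le\varepsilon_n$ for $k\ge1$.

## 3 Solving the approximation problem

Assumption 2.1 is in force throughout. Section 3.1 treats (2.3) and deduces a bound for stopping values. Section 3.2 bounds $\varepsilon_n$.

### 3.1 The measure change method

Let $(\tilde X,\tilde\Pi)$ be the continuous Euler scheme for (2.3), driven by $W^0$. Let $\tilde F$ be $F(\tilde X,\tilde\Pi)$ frozen at the last grid time, and define $\tilde Z$ from $\tilde F$ as $Z$ is defined from $F$.

**Lemma 3.1.** *For every finite $q\ge1$, the variables $\sup_{t\le T}(|\tilde X-X|+|\tilde\Pi-\Pi|)$ and $\tilde Z-Z$ are $O(n^{-1/2})$ in $L^q(\mathbb P^0)$ and in $L^q(\mathbb P)$.*

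**Proof:** The coefficients of (2.3) are globally Lipschitz, so the first bound under $\mathbb P^0$ is the classical Euler estimate. Since $F$ is bounded and Lipschitz, $\log\tilde Z-\log Z$ is then $O(n^{-1/2})$ in every $L^q(\mathbb P^0)$. Both densities have moments of all orders, uniformly in $n$, and
$$|\tilde Z-Z|\le(\tilde Z+Z)\,|\log\tilde Z-\log Z|.$$
Hölder's inequality gives the second bound and transfers both to $\mathbb P$. ∎

For Lipschitz functions $c_1,\dots,c_N$, consider
$$V=\sup_{\tau_1\le\dots\le\tau_N\le T}\mathbb E\sum_{i=1}^Nc_i(X(\tau_i))$$
over $\mathbf F$-stopping times. The buy-and-sell problem of [1] has this form. Let $V_n$ be the corresponding value for the Markov chain $(X^n,\Pi^n)$, with stopping at grid times.

**Theorem 3.1.** *For all $d$ and $\nu$, we have $|V-V_n|\le Cn^{-1/2}$.*

**Proof:** Under $\tilde Z\,d\mathbb P^0$, the process $\tilde B=W^0-\int\tilde F\,dt$ is an $\mathbf F$-Brownian motion. Substitution shows that $(\tilde X,\tilde\Pi)$ is exactly the Euler scheme for (2.1) driven by $\tilde B$. At grid times it is Markov with respect to $\mathbf F$. Backward induction therefore gives
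$$V_n=\sup\mathbb E^0\Big[\tilde Z\sum_ic_i(\tilde X(\tau_i))\Big],$$
over ordered grid-valued $\mathbf F$-stopping times. By Lemma 3.1, replacing $(\tilde Z,\tilde X)$ by $(Z,X)$ costs $O(n^{-1/2})$, uniformly in these times. Rounding an arbitrary stopping time up to the grid preserves order. By the Burkholder–Davis–Gundy inequality, it changes $X(\tau_i)$ by $O(n^{-1/2})$ in $L^1(\mathbb P)$. ∎

### 3.2 Pathwise error under the physical measure

Write $\delta=X-X^n$ and $\zeta=\Pi-\Pi^n$. Let $\beta(t)$ be the size of the increment of $(X^n,\Pi^n)$ since the last grid time. Linear growth bounds all moments of the scheme uniformly in $n$, and gives $\sup_t\|\beta(t)\|_q\le C_qn^{-1/2}$. Let $\tau_R=\inf\{t:|X(t)|\ge R\}$.

**Lemma 3.2.** *For $R\ge1$,*
$$\mathbb E[\Delta_n^2;\ \tau_R>T]\le Cn^{-1}\exp\{CR^{2\nu/3}\}.$$

**Proof:** Put $S=R^\nu$. By (2.2), before $\tau_R$ the drift of $\delta$ is bounded by $C(|\delta|+S|\zeta|+S\beta)$. Its diffusion coefficient is bounded by $C(|\delta|+\beta)$. Both coefficients of $\zeta$ are bounded by $C(|\delta|+|\zeta|+\beta)$.

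Set $H=|\delta|^2+S^{2/3}|\zeta|^2$. Since $2S|\delta||\zeta|\le S^{2/3}H$, Itô's formula bounds the drift of $H$ by $CS^{2/3}H+CS^2\beta^2$. Gronwall's inequality gives
$$\mathbb EH(T\wedge\tau_R)\le CS^2n^{-1}e^{CS^{2/3}}.$$
The factor $S^2$ can be absorbed in the exponential. ∎

**Lemma 3.3.** *If $\nu<1$, then $\mathbb P(\tau_R\le T)\le C\exp\{-cR^{2(1-\nu)}\}$. In all cases, as $R\to\infty$,*
$$\mathbb P(\tau_R\le T)\le\exp\Big\{-(1-o(1))\frac{(\log R)^2}{2C_\sigma^2T}\Big\}.$$

**Proof:** We have $|\sigma F|\le C|\sigma|$. For $\nu<1$, the process $(1+|X|^2)^{(1-\nu)/2}$ therefore has bounded drift and diffusion coefficients. The exponential martingale inequality gives the first bound.

For $K\ge1$, the process $\frac12\log(K^2+|X|^2)$ has bounded drift. Its diffusion coefficient has norm at most $C_\sigma+|\sigma(0)|/(2K)$. Apply the same inequality, and let first $R$ and then $K$ tend to infinity. ∎

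**Theorem 3.2.** *Under Assumption 2.1:*

*(i) if $d=1$ or $\nu<3/4$, then $\varepsilon_n\le Cn^{-1/2}$;*

*(ii) if $3/4\le\nu<1$, then $\varepsilon_n\le C\exp\{-c(\log n)^{3(1-\nu)/\nu}\}$, which equals $Cn^{-c}$ at $\nu=3/4$;*

*(iii) in all cases, $\varepsilon_n\le\exp\big\{-\big(\frac9{8C_\sigma^2T}-o(1)\big)(\log\log n)^2\big\}$.*

**Proof:** Let $\nu<3/4$. Split according to the dyadic range of $\sup_t|X(t)|$. The two lemmas and the Cauchy–Schwarz inequality give
$$\varepsilon_n\le Cn^{-1/2}\sum_{j\ge0}\exp\big\{C2^{2\nu j/3}-c2^{2(1-\nu)j}\big\}.$$
The series converges because $2\nu/3<2(1-\nu)$.

For (ii) and (iii), take $R=(c\log n)^{3/(2\nu)}$ with $c$ small, using $\nu=1$ in (iii). Lemma 3.2 and Hölder's inequality give, for every $q>1$,
$$\varepsilon_n\le Cn^{-1/4}+C_q\,\mathbb P(\tau_R\le T)^{1-1/q}.$$
Apply Lemma 3.3. In (iii) we have $(\log R)^2\sim\frac94(\log\log n)^2$, and $q$ can be arbitrarily large.

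Finally let $d=1$. We may assume $\sigma>0$. The identity
$$\sigma(x)\big(f_j(x)-f_j(x')\big)=b_j(x)-b_j(x')-f_j(x')\big(\sigma(x)-\sigma(x')\big)$$
and the Lipschitz property of $f_j$ yield
$$|G(x,\pi)-G(x',\pi')|\le C|\pi-\pi'|+\frac{C|x-x'|}{1+\sigma(x)}. \tag{3.1}$$
The map $y(x)=\int_0^x(1+\sigma(u))^{-1}du$ is a bijection of $\mathbb R$ with Lipschitz derivative. By the Itô–Tanaka formula, $y(X)$ has bounded coefficients. Moreover $\log(1+\sigma)$ is Lipschitz as a function of $y$. Mollify it to a function $l$ at bounded distance from it, with $l'$ and $l''$ bounded.

The process $M=e^{l(y(X))}$ is comparable to $1+\sigma(X)$, and its coefficients are $O(M)$. By (2.2) and (3.1), all coefficients of the pair $(\delta,M\zeta)$ are bounded by $C(|\delta|+|M\zeta|+M\beta)$. Since $\|M\beta\|_2\le Cn^{-1/2}$, Gronwall's inequality completes the proof. ∎

## 4 A diffusion with an unstable posterior

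Section 4.1 defines the examples and estimates the probability of reaching high volatility. Section 4.2 shows that nearby solutions separate quickly there. Section 4.3 starts this separation with a perturbation that a method cannot see.

### 4.1 Setting the problem

Fix $\nu\in[3/4,1]$ and $A\ge1$, with $A=1$ unless $\nu=3/4$. Let
$$v(x)=A(1+x^2)^{\nu/2},\qquad \varphi'=v(\varphi),\quad\varphi(0)=0.$$
Take $d=2$, $m=1$, $x_0=0$ and
$$\sigma(x)=\begin{pmatrix}v(x_1)&0\\0&1\end{pmatrix},\quad f_0(x)=\begin{pmatrix}v'(x_1)/2\\0\end{pmatrix},\quad f_1(x)=f_0(x)+\begin{pmatrix}\cos\varphi^{-1}(x_1)\\2+\sin x_1\end{pmatrix}, \tag{4.1}$$
with $b_j=\sigma f_j$. For $d>2$, append coordinates that are independent Brownian motions.

The functions $v'$, $v''$, $(vv')'$ and $(\varphi^{-1})'=1/v$ are bounded. So is
$$(v\cos\varphi^{-1})'=v'\cos\varphi^{-1}-\sin\varphi^{-1}.$$
Hence Assumption 2.1 holds. For $\nu=1$ we have $\varphi=\sinh$ and $C_\sigma=1$.

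From now on, $\Pi$ denotes $\Pi_1$. Put $Y=\varphi^{-1}(X_1)$, $g=2+\sin\varphi$ and $\kappa(\pi)=\pi(1-\pi)$. Then (2.1) contains the closed system
$$\begin{aligned}dY&=\Pi\cos Y\,dt+dB_1,\\ d\Pi&=\lambda(1-\Pi)\,dt+\kappa(\Pi)\big(\cos Y\,dB_1+g(Y)\,dB_2\big).\end{aligned} \tag{4.2}$$

We work near a large positive multiple $y_*$ of $2\pi$, and write $\omega=\varphi'(y_*)$. Differentiating $\varphi'=v(\varphi)$ gives $|\varphi^{(j)}|\le C_j\varphi'$ on $\mathbb R$ for $j\ge1$. For large $y_*$ we also have $|v'(\varphi)|\le1$ on $[y_*-1,y_*+1]$. On that interval, therefore,
$$|\varphi''|\le\varphi',\qquad \big|\log(\varphi'(y)/\omega)\big|\le|y-y_*|. \tag{4.3}$$

**Lemma 4.1.** *There is $p>0$, depending only on $\lambda$ and $T$, with the following property. For each $a\in(0,1)$, all large $y_*$ and all $t\in[T/2,T]$, the event*
$$E_t=\big\{|Y(t)-y_*|\le a,\ \ |\sin\varphi(Y(t))|\ge\tfrac12,\ \ 2p\le\Pi(t)\le1-2p\big\}$$
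*has probability at least $c\exp\{-(y_*+1)^2/(2t)\}$, where $c>0$ does not depend on $y_*$ or $t$.*

**Proof:** Let $\mathbb P_\infty$ be the law of the observations when no change occurs. Under it, $(Y,X_2)$ is a planar Brownian motion, and $\mathbb P(E_t)\ge e^{-\lambda T}\mathbb P_\infty(E_t)$. Bayes' formula gives
$$\frac{\Pi(t)}{1-\Pi(t)}=\lambda\int_0^te^{\lambda(t-u)}e^{\ell(t)-\ell(u)}du,$$
where
$$\ell(t)=\int_0^t\cos Y\,dY+\int_0^tg(Y)\,dX_2-\frac12\int_0^t\big(\cos^2Y+g(Y)^2\big)du.$$
The first integral equals $\sin Y(t)+\frac12\int_0^t\sin Y\,du$, so it is bounded. The third is also bounded. Given $Y$, the second is a martingale of variance at most $9T$. It stays within $6\sqrt T$ of zero with conditional probability at least $3/4$. On that event $\Pi(t)\in[2p,1-2p]$ for a suitable $p$.

By (4.3), the set of $y$ with $|y-y_*|\le a$ and $|\sin\varphi(y)|\ge1/2$ has length bounded below as $y_*\to\infty$. Integrate the Gaussian density of $Y(t)$ over this set. ∎

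### 4.2 Separation of two solutions

After scaling and averaging, the difference of two solutions is governed by the operator
$$\mathcal A=z\,\partial_u+\tfrac12u^2\partial_z^2.$$

**Lemma 4.2.** *There is a smooth positive function $\Phi$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $-1$, such that $\mathcal A\Phi\le-c\Phi$.*

**Proof:** Consider Kolmogorov's kernel
$$P_t(\xi,z)=t^{-2}\exp\{-6\xi^2/t^3-6\xi z/t^2-2z^2/t\}.$$
Its exponent is a negative definite quadratic form. Direct differentiation gives $\partial_tP_t=\mathcal KP_t$, where $\mathcal K=z\partial_\xi+\frac12\partial_z^2$. The function $\Psi=\int_0^\infty t^{1/2}P_t\,dt$ is smooth and positive away from the origin. It satisfies $\Psi(r^3\xi,rz)=r^{-1}\Psi(\xi,z)$ for $r>0$, and integration by parts gives
$$\mathcal K\Psi=-\frac12\int_0^\infty t^{-1/2}P_t\,dt<0.$$

Hence $\Phi_0(u,z)=\Psi(u^3/3,z)$ is homogeneous of degree $-1$. Also $\mathcal A\Phi_0=u^2\mathcal K\Psi\le0$, with equality only at $u=0$. The function $\Phi_1=uz(u^2+z^2)^{-3/2}$ has the same homogeneity, and $\mathcal A\Phi_1=1/|z|>0$ at $u=0$.

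For small $\epsilon>0$, compactness shows that $\Phi=\Phi_0-\epsilon\Phi_1$ satisfies $\Phi>0$ and $\mathcal A\Phi<0$ on the unit circle. Since $\mathcal A$ preserves the degree of homogeneity, the claim follows. ∎

**Proposition 4.1.** *There are an absolute constant $a\in(0,1/4)$, and constants $c_1,s_0>0$ depending only on $\lambda$ and $p$, such that the following holds for all large $y_*$. Let $(Y,\Pi)$ and $(Y',\Pi')$ solve (4.2) in $\mathbb R\times[0,1]$ with the same Brownian motion and deterministic initial values. Suppose that $0<s\le s_0$ and*
$$|Y(0)-y_*|\le2a,\qquad p\le\Pi(0)\le1-p,\qquad|\Pi(0)-\Pi'(0)|\ge e^{-c_1\omega^{2/3}s}.$$
*Then*
$$\mathbb P\big(|Y(s)-Y'(s)|+|\Pi(s)-\Pi'(s)|\ge\omega^{-3}\big)\ge\tfrac12.$$

**Proof:** In this proof, put $\delta=Y-Y'$, $\zeta=\Pi-\Pi'$ and $\kappa_0=\kappa(\Pi(0))$. Set
$$\Lambda=(\kappa_0^2\omega^2/2)^{1/3},\qquad u=\Lambda\delta,\qquad D=(u^2+\zeta^2)^{1/2},\qquad r=\omega^{-2}.$$
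For large $y_*$ we have $\Lambda\ge1$, and
$$\tfrac12\kappa_0^2\omega^2\delta^2=\Lambda u^2,\qquad\omega\le C\Lambda^{3/2},\qquad\omega|\delta|\le C\Lambda^{1/2}D. \tag{4.4}$$
Let $\vartheta$ be the first time that $|Y-y_*|\ge3a$ or $|\kappa(\Pi)/\kappa_0-1|\ge a$. Below, constants in terms $O(a)$ are absolute. The others may depend on $\lambda$ and $p$. The function $\varphi$ and its derivatives are evaluated at $Y$.

*Step 1: the drift of $\Phi$.* Suppose $t<\vartheta$ and $0<D\le2r$. By (4.3) and Taylor's formula,
$$g(Y)-g(Y')=\delta\varphi'\cos\varphi+O(\omega^2\delta^2),$$
and the error is $O(D)$. Subtracting the two systems gives
$$\begin{aligned}du&=\big(\Lambda\zeta\cos Y+O(D)\big)dt,\\ d\zeta&=O(D)\,dt+O(D)\,dB_1+\big(\kappa(\Pi)\,\delta\varphi'\cos\varphi+O(D)\big)dB_2.\end{aligned} \tag{4.5}$$
Thus $(u,\zeta)$ has drift $O(\Lambda D)$ and diffusion coefficient $O(\Lambda^{1/2}D)$.

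Each of $\cos Y$, $\kappa(\Pi)/\kappa_0$ and $\varphi'/\omega$ equals $1+O(a)$. Use (4.4) and $2\cos^2\varphi=1+\cos2\varphi$. Itô's formula shows that $\Phi(u,\zeta)$ has drift
$$\Lambda\mathcal A\Phi+\tfrac14\kappa_0^2(\varphi')^2\delta^2\cos(2\varphi)\,\Phi_{zz}+\frac{O(a)\Lambda+O(\Lambda^{1/2})}{D}. \tag{4.6}$$

*Step 2: removing the oscillating term.* Define
$$\chi(y)=\tfrac14\cos2\varphi(y),\qquad H=u^2\Phi_{zz},\qquad\Gamma=\tfrac12\kappa_0^2\Lambda^{-2}\chi(Y)H(u,\zeta).$$
We have $\chi'=O(\omega)$ and $\frac12\chi''=-\frac12(\varphi')^2\cos2\varphi+O(\omega)$. The function $H$ is homogeneous of degree $-1$. By (4.5), $H(u,\zeta)$ has drift $O(\Lambda/D)$, and its covariation with $Y$ has rate $O(1/D)$. So $\Gamma$ has drift
$$-\tfrac14\kappa_0^2(\varphi')^2\delta^2\cos(2\varphi)\,\Phi_{zz}+O(\Lambda^{-1/2}/D).$$
This cancels the second term of (4.6).

Since $|\Gamma|\le C\Lambda^{-2}/D$, the process $\Theta=\Phi+\Gamma$ is comparable to $1/D$ for large $y_*$. Fix $a$ small, and then take $y_*$ large. Lemma 4.2 shows that the drift of $\Theta$ is at most $-c_0\Lambda\Theta$, for an absolute $c_0>0$.

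*Step 3: localization.* Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\bar\Theta=\Theta\,\psi(D/r)$. Where $r\le D\le2r$, the bounds above give $\bar\Theta=O(1/r)$, with drift $O(\Lambda/r)$. Hence, before $\vartheta$ and while $D>0$, the drift of $\bar\Theta$ is at most
$$-c_0\Lambda\bar\Theta+C\Lambda/r.$$
Let $\tau_j$ be the minimum of $s$, $\vartheta$ and the first time that $D\le1/j$. Then
$$\mathbb E\big[e^{c_0\Lambda\tau_j}\bar\Theta(\tau_j)\big]\le\frac C{D(0)}+\frac Cr\,e^{c_0\Lambda s}.$$
For large $j$ we have $\bar\Theta\ge cj$ when $D=1/j$. So $D$ almost surely stays positive up to $s\wedge\vartheta$.

Choose $c_1=c_1(p)$ with $c_1\omega^{2/3}\le c_0\Lambda$. Then $D(0)\ge e^{-c_0\Lambda s}$, and Fatou's lemma gives $\mathbb E[\bar\Theta(s);\vartheta>s]\le C/r$. By Markov's inequality,
$$\mathbb P\big(\vartheta>s,\ D(s)\le c_2r\big)\le\tfrac14$$
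for a small constant $c_2$. The coefficients of (4.2) are bounded independently of $y_*$, $A$ and $\nu$. We can therefore choose $s_0=s_0(\lambda,p)$ with $\mathbb P(\vartheta\le s_0)\le1/4$. With probability at least $1/2$, then,
$$|\delta(s)|+|\zeta(s)|\ge c_2r/\Lambda\ge\omega^{-3}.\qquad∎$$

### 4.3 A perturbation that the queries miss

Since $e_{n,k}$ is nonincreasing in $k$, we may assume that $k$ is a positive multiple of $4$.

Given an interval $[t,t+\eta]$, construct a Brownian motion $B'$ as follows. Outside the interval it has the same increments as $B$. Inside, its increments are a conditionally independent copy of those of $B$, given all $I_w$ of weight at most $k$ over the interval. Primes on solutions now indicate that they are driven by $B'$. The two solutions agree up to time $t$.

**Lemma 4.3.** *Suppose $\omega\to\infty$ and $\omega^3\sqrt\eta\to0$. Then, uniformly in $t$ and on $E_t$,*
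$$\mathbb P\big(|\Pi(t+\eta)-\Pi'(t+\eta)|\ge\eta^{(k+1)/2}\ \big|\ \mathbf F(t)\big)\to1.$$

**Proof:** We first show that
$$J=\frac1{k!}\int_0^1B_1^k\,dB_2$$
has an atomless conditional law, given the integrals of weight at most $k$ over $[0,1]$.

Take the free Lie algebra on $e_0,\dots,e_d$, with $e_0$ of weight two and the other generators of weight one, truncated above weight $k+1$. The Stratonovich iterated integrals are the coefficients of $\exp\Xi$, for a random element $\Xi$ of this algebra. They form a diffusion on the corresponding group. Its generator is $e_0+\frac12\sum_{i\ge1}e_i^2$, with the $e_i$ read as left-invariant vector fields, and its $e_0$-coordinate is time. These fields generate the algebra. By the hypoellipticity theorem of [17] Hörmander (1967), $\Xi$ has a density on the hyperplane where the $e_0$-coordinate equals one.

The Itô integrals of weight at most $k$ generate the same $\sigma$-field as the components of $\Xi$ of weight at most $k$. The variable $J$ is the coefficient of $e_1^ke_2$ in $\exp\Xi$. It therefore equals that coefficient in $\Xi$, plus a polynomial in the lower components. That coefficient is a nonzero linear form on the top layer, since it equals one on $(\operatorname{ad}e_1)^ke_2$. This proves the claim. In particular, the two resampled copies satisfy $J\ne J'$ almost surely.

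Next we use the Itô–Taylor expansion (Chapter 5 of [18] Kloeden and Platen (1992)). Let $\mathcal L_0$ be the generator of (4.2), and let
$$\mathcal L_1=\partial_y+\kappa\cos y\,\partial_\pi,\qquad\mathcal L_2=\kappa g\,\partial_\pi.$$
In the expansion of $\Pi(t+\eta)$, the coefficient of $I_w$ is $\mathcal L_{w_1}\cdots\mathcal L_{w_l}\pi$, evaluated at time $t$. It is a polynomial in $\pi$, $\sin y$, $\cos y$, $g$ and the derivatives of $g$. Also $|g^{(j)}|\le C_j(\varphi')^j$.

Expand through weight $k+1$. The remainder is a finite sum of iterated integrals of weights $k+2$ and $k+3$, with integrands bounded by $C\varphi'(Y)^{k+3}$. The function $\log\varphi'$ is Lipschitz and $Y$ has bounded coefficients. So, on $E_t$, the conditional $L^2$ norm of the remainder is $O(\omega^{k+3}\eta^{(k+2)/2})$.

The terms of weight at most $k$ are the same for $B$ and $B'$. Consider weight $k+1$. The first operator applied gives $\lambda(1-\pi)$, $\kappa\cos y$ or $\kappa g$. Each later $\mathcal L_0$, $\mathcal L_1$ or $\mathcal L_2$ adds at most two, one or zero derivatives, respectively, to the factors $g$. A total of $k$ derivatives arises in only one way: we start from $\kappa g$, and each later operator acts on $g$ as $\partial_y$ or $\frac12\partial_y^2$. By the Itô–Taylor expansion of $y^k/k!$ along Brownian motion, these terms sum to
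$$\kappa(\Pi(t))\,g^{(k)}(Y(t))\,\eta^{(k+1)/2}J,$$
where $J$ is computed from the rescaled increments. All other contributions to the coefficients are $O(\omega^{k-1})$.

Since $4$ divides $k$, we have $g^{(k)}=(\varphi')^k\sin\varphi+O(\omega^{k-1})$ near $y_*$. Therefore
$$\frac{\Pi(t+\eta)-\Pi'(t+\eta)}{\omega^k\eta^{(k+1)/2}}=\kappa(\Pi(t))\Big(\frac{\varphi'(Y(t))}\omega\Big)^k\sin\varphi(Y(t))\,(J-J')+O\big(\omega^{-1}+\omega^3\sqrt\eta\big)$$
in conditional $L^2$. On $E_t$, the factor multiplying $J-J'$ is bounded away from zero. The variable $J-J'$ is independent of $\mathbf F(t)$, has a fixed law, and is almost surely nonzero. So the right side exceeds $\omega^{-k}$ in absolute value with probability tending to one. ∎

**Theorem 4.1.** *Fix $d\ge2$, $T,\lambda>0$ and $k\ge1$. In the model (4.1), the following hold for all large $n$.*

*(i) If $\nu=3/4$, then for every $\alpha>0$ one can choose $A$ so that $e_{n,k}\ge n^{-\alpha}$.*

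*(ii) If $3/4<\nu<1$, then*
$$\exp\{-C(\log n)^{3(1-\nu)/\nu}\}\le e_{n,k}\le\varepsilon_n\le\exp\{-c(\log n)^{3(1-\nu)/\nu}\}.$$

*(iii) If $\nu=1$, then both $e_{n,k}$ and $\varepsilon_n$ equal*
$$\exp\Big\{-\Big(\frac9{8T}+o(1)\Big)(\log\log n)^2\Big\}.$$

**Proof:** The upper bounds follow from Theorem 3.2. For the lower bounds, fix $0<s\le\min(s_0,T/2)$, and put
$$K=\frac{2(k+2)}{c_1s},\qquad\eta=\frac s{2n^2}.$$
Neither $s$ nor $K$ depends on $A$. Let $y_*$ be the least positive multiple of $2\pi$ with $\omega\ge(K\log n)^{3/2}$. Then $\omega=O((\log n)^{3/2})$, so Lemma 4.3 applies.

Consider a method of order $k$ with at most $n$ queries on average. Divide $[T-s,T-s/2]$ into $n^2$ intervals of length $\eta$. Each query has two endpoints. So some interval $[t,t+\eta]$ contains a queried endpoint in its interior with probability at most $2/n$.

Resample $B$ on this interval, and run the method on $B$ and on $B'$ with the same seed. By Chen's identity, the integrals of weight at most $k$ over a union of adjacent intervals are determined by those over the pieces. If the first run has no endpoint inside $(t,t+\eta)$, induction on the queries shows that the two runs coincide. Their outputs therefore differ with probability at most $2/n$.

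Take $a$ from Proposition 4.1 in the definition of $E_t$. On $E_t$, with conditional probability tending to one, we have at time $t+\eta$
$$|Y-y_*|\le2a,\qquad p\le\Pi\le1-p,\qquad|\Pi-\Pi'|\ge\eta^{(k+1)/2}\ge n^{-(k+2)}\ge e^{-c_1\omega^{2/3}s/2}.$$
The first two bounds hold because (4.2) has bounded coefficients, and the third is Lemma 4.3.

The remaining time lies in $[s/2,s]$. During it, both solutions are driven by the same increments, which are independent of their joint past. We may thus apply Proposition 4.1 conditionally. Since $\varphi'\ge1$, we have $|X_1-X_1'|\ge|Y-Y'|$. The terminal states are therefore at least $\omega^{-3}$ apart with probability at least $\mathbb P(E_t)/4$.

The two runs have the same mean error. The triangle inequality and Lemma 4.1 give
$$e_{n,k}\ge\frac1{2\omega^3}\Big(c\exp\Big\{-\frac{(y_*+1)^2}{2(T-s)}\Big\}-\frac2n\Big). \tag{4.7}$$

For $\nu<1$ we have $\varphi(y)\sim(A(1-\nu)y)^{1/(1-\nu)}$, and hence
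$$y_*^2\sim(1-\nu)^{-2}A^{-2/\nu}(K\log n)^{3(1-\nu)/\nu}.$$
If $\nu>3/4$, this is $o(\log n)$, and (4.7) proves (ii). If $\nu=3/4$, the right side is $16A^{-8/3}K\log n$, and a large $A$ proves (i).

For $\nu=1$ we have $\omega=\cosh y_*$, so $y_*=\frac32\log\log n+O(1)$. Then (4.7) gives
$$\limsup_{n\to\infty}\frac{-\log e_{n,k}}{(\log\log n)^2}\le\frac9{8(T-s)}.$$
Letting $s\downarrow0$ proves (iii). ∎

## 5 Discussions

Section 5.1 interprets the results, and Section 5.2 states their limits.

### 5.1 The two methods compared

At distance $R$ from the origin, an error in the posterior changes the drift of the state with a gain of order $R^\nu$. The resulting error in the state returns to the posterior through its diffusion coefficient. In the examples, this loop amplifies errors at rate $R^{2\nu/3}$. For $\nu<1$, reaching that distance has probability about $\exp\{-cR^{2(1-\nu)}\}$. The two exponents meet at $\nu=3/4$. Driving the system by $W^0$ breaks the loop, because the equation for $X$ in (2.3) does not contain $\Pi$.

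The claim of [1] about several dimensions is thus correct in a strong form for pathwise simulation. In the example with $\nu=1$, mean accuracy $\epsilon$ is reached with $O(\epsilon^{-2})$ increments of $W^0$. From the innovation it requires
$$\exp\exp\sqrt{\big(\tfrac{8T}9+o(1)\big)\log(1/\epsilon)}$$
queries, at any fixed order. Multilevel simulation with a common innovation meets the same obstacle. If the Euler solutions with $n$ and $2n$ steps differed in mean by $O(n^{-\alpha})$ for some $\alpha>0$, summing over levels would contradict Theorem 4.1.

On the other hand, the posterior Euler scheme has the usual rate $n^{-1/2}$ in dimension one and for $\nu<3/4$. For the stopping values of Theorem 3.1, it has that rate in every dimension.

### 5.2 Scope of the results

The lower bounds concern the joint approximation of $(X(T),\Pi(T))$ from a prescribed innovation path. They do not prevent sampling from its law by other means. They are asymptotic and come from rare paths. Our comparison concerns time discretization at fixed $d$, and does not address the sampling variance caused by the weight $Z$.

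The examples belong to the class of [1], so the lower bounds apply to that whole class. The upper bounds are proved only for time-independent coefficients and without jumps of the state. We have not determined the best polynomial exponent of a given model at $\nu=3/4$, nor the constant in the exponent for $3/4<\nu<1$.
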